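\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rloc}{r_{\mathrm{loc}}}
\newcommand{\rval}{r_{\mathrm{val}}}

\title{Spurious Minima and Critical Width in\\ Distributed Low-rank Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The objective that DGD+LOCAL minimizes in distributed low-rank matrix factorization has no spurious local minima on any connected network. We ask whether this survives an arbitrarily small amount of weight decay and, if not, how wide the factors must be to restore it. For data of rank $k$ on $J$ nodes, width $k$ is not enough. Width $k+1$ suffices on the uniformly weighted complete graph, and for $k=1$ the critical width over all networks is exactly $3$. For every $k\ge2$, however, the critical width is $\Theta(kJ)$ for spurious local minima and $\Theta(k\sqrt J)$ for spurious valleys. These minima come from infinity, and they also affect the algorithm without weight decay. For noiseless rank-two data and arbitrarily large width, gradient descent can diverge from an open set of initial points, with the loss and the consensus error tending to zero while the averaged model stays far from the data.
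\end{abstract}

\section{Introduction}

Suppose that the columns of a matrix $Y=[\,Y_1\ \cdots\ Y_J\,]$ of rank $k$ are spread over a connected network of $J$ nodes, and that the nodes seek a factorization $Y=UV^\T$ with $r\ge k$ columns. We call $r$ the \emph{width}. Zhu, Li, Yang, Tang, and Wakin~\cite{zhu2018,zhu2019} proposed for this task a variant of distributed gradient descent~\cite{nedic} called DGD+LOCAL. Node $j$ keeps a copy $U^j$ of the left factor and its own block $V_j$ of the right factor, and the algorithm amounts to gradient descent on
\begin{equation}
g(U,V)=\sum_{j=1}^J\|U^jV_j^\T-Y_j\|_F^2+\sum_{i,j=1}^Jw_{ij}\|U^i-U^j\|_F^2 .
\label{eq:g}
\end{equation}
They proved that the copies agree exactly at every critical point of $g$, and that every critical point is a global minimizer or a strict saddle. They deduced convergence to a global minimizer, conditioned on the iterates remaining in a ball. Li et al.~\cite{li2020} extended the geometric statement to low-rank matrix recovery. When discussing a balancing penalty, they noted the lack of such a guarantee for the regularized distributed problem.

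The usual way to keep factors bounded is weight decay~\cite{koren}, which replaces $g$ by
\begin{equation}
g_\lambda(U,V)=g(U,V)+\lambda\sum_{j=1}^J\left(\|U^j\|_F^2+\|V_j\|_F^2\right),\qquad\lambda>0 .
\label{eq:glambda}
\end{equation}
In centralized matrix factorization this does no harm to the landscape~\cite{li2019}. In the distributed problem there is a reason for doubt. The rescaling $(U,V)\mapsto(cU,V/c)$ with $c<1$ preserves the fit and shrinks the consensus penalty. This is why $g$ has no critical points away from consensus. But the rescaling only moves a disagreement toward infinity, and weight decay stops it on the way. We therefore ask: \emph{does the benign landscape of $g$ survive arbitrarily small weight decay, and if it does not, what width restores it?}

The theory of synchronization suggests an answer. The consensus penalty has no spurious local minima on any connected graph when the copies are unit vectors in $\R^r$ with $r\ge3$~\cite{markdahl}. The same holds when they are orthonormal $k$-frames in $\R^r$ with $r\ge k+2$, as shown by McRae and Boumal~\cite{mcrae}. One might thus expect two extra columns to suffice in~\eqref{eq:glambda}.

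We show that this is correct for $k=1$ and false for every $k\ge2$. A \emph{spurious valley}~\cite{venturi} is a connected component of a sublevel set that contains no global minimizer. The widths needed for a guarantee that covers all data of rank at most $k$ and all $\lambda>0$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & no spurious local minima & no spurious valleys\\
\hline
complete graph with equal weights, $J\ge2$ & $k+1$ & $k+1$\\
all networks with at most $J\ge12$ nodes, $k=1$ & $3$ & $3$\\
all networks with at most $J$ nodes, $k\ge2$ & $\Theta(kJ)$ & $\Theta(k\sqrt J)$\\
\hline
\end{tabular}
\end{center}
For example, there are networks in which each node holds a single vector in $\R^2$ and width $J/12$ leaves a spurious local minimizer for every small $\lambda$. At this minimizer the copies of $U$ average to zero. The same networks defeat the algorithm without weight decay, so no width depending only on $k$ can remove the conditioning in~\cite{zhu2018}.

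Linear and square-root thresholds are familiar from Burer--Monteiro factorizations of semidefinite programs. There the square-root bound of~\cite{burer} is essentially tight~\cite{waldspurger}, and non-strict spurious minima can persist up to linear width~\cite{ocarroll}. Those lower bounds use the freedom to choose the cost matrix, including repulsive couplings. In~\eqref{eq:glambda} all couplings are attractive and the data are exactly consistent, which is the setting in which~\cite{mcrae} finds no dependence on the network. Our lower bounds rest on a different mechanism. When $k\ge2$, fitting a data column, however small, can impose a linear constraint on the motion of the local copy. Many such constraints together hold a cluster of nodes near the origin.

Section~\ref{sec:general} identifies the problem that governs $g$ at infinity, derives its algorithmic consequences, and gives the sufficient widths. Section~\ref{sec:width} constructs the matching examples and concludes with the main result, Theorem~\ref{thm:main}.

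\section{General Analysis of the Distributed Objective}
\label{sec:general}

Throughout, $Y_j\in\R^{n\times m_j}$, $U^j\in\R^{n\times r}$, and $V_j\in\R^{m_j\times r}$. We write $U$ and $V$ for the vertical stacks of these blocks, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The weights $W=\{w_{ij}\}$ are symmetric and nonnegative, and they define a connected graph. We call $2w_{ij}$ the \emph{conductance} of the edge $\{i,j\}$. The corresponding Laplacian $L$ acts blockwise, and the consensus penalty is its quadratic form:
\[
(LU)_j=\sum_i2w_{ij}(U^j-U^i),\qquad \cE(U)=\langle U,LU\rangle=\sum_{i<j}2w_{ij}\|U^i-U^j\|^2 .
\]

Since $g_\lambda$ is a coercive polynomial, its sublevel sets are compact and have finitely many components. A minimizer of $g_\lambda$ over one component is therefore a local minimizer. In particular, every spurious valley contains a spurious (that is, non-global) local minimizer.

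If $\rank Y\le r$, evaluating $g_\lambda$ at an exact factorization with equal copies gives
\begin{equation}
\min g_\lambda=O(\lambda)\qquad\text{as }\lambda\to0 .
\label{eq:globalvalue}
\end{equation}
Global minimizers thus stay bounded and have $g=O(\lambda)$. It follows that they satisfy $\|U^iV^\T-Y\|=O(\sqrt\lambda)$ for every $i$, so each copy explains all of the data.

\subsection{Relation to a Constrained Problem}

Let $\cV$ be the open cone of those $V$ that have full column rank and whose blocks $V_j$ all have full row rank. For $V\in\cV$ define
\begin{equation}
\Phi(V)=\min\left\{\cE(U):\ U^jV_j^\T=Y_j\text{ for all }j\right\},\qquad F(V)=\Phi(V)+\|V\|^2 .
\label{eq:F}
\end{equation}
The function $F$ describes $g_\lambda$ at the scale $U\sim\lambda^{1/4}$, $V\sim\lambda^{-1/4}$. To make this precise, consider for $\epsilon,\nu\ge0$ the following linear system in $(U,\Gamma)$:
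\begin{equation}
(LU)_j+\nu U^j=\Gamma_jV_j,\qquad U^jV_j^\T+\epsilon\Gamma_j=Y_j,\qquad j=1,\dots,J .
\label{eq:system}
\end{equation}

\begin{prop}\label{prop:scaling}
For $V\in\cV$ and $\epsilon,\nu\ge0$, system~\eqref{eq:system} has a unique solution $(U_{\epsilon,\nu}(V),\Gamma_{\epsilon,\nu}(V))$, which is analytic in $(V,\epsilon,\nu,Y,W)$. The function $\Phi_{\epsilon,\nu}=\langle\Gamma_{\epsilon,\nu},Y\rangle$ satisfies $\Phi_{0,0}=\Phi$ and $\nabla_{V_j}\Phi_{\epsilon,\nu}=-2\Gamma_j^\T U^j$. Its derivative with respect to $L$ in a direction $L'$ is $\langle U,L'U\rangle$. Moreover,
\begin{equation}
\min_Ug_\lambda(U,\lambda^{-1/4}V)=\sqrt\lambda\,F_\lambda(V),\qquad\text{where } F_\lambda(V):=\Phi_{\sqrt\lambda,\lambda}(V)+\|V\|^2,
\label{eq:rescale}
\end{equation}
and the minimum is attained at $\lambda^{1/4}U_{\sqrt\lambda,\lambda}(V)$.
\end{prop}

\begin{defi}
A \emph{minimum at infinity} is a local minimizer of $F$ on $\cV$. A \emph{well} is a nonempty compact set $K\subset\cV$ with $\min_KF<\min_{\partial K}F$.
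\end{defi}

The first term is borrowed from Josz and Li~\cite{josz}, who study spurious minima at infinity and their relation to bounded trajectories. Ours differ in that they cannot be detected from the objective value, since $g$ tends to $0$ along them.

The next two results show how to recognize a minimum at infinity and what a well implies.

\begin{prop}\label{prop:hessian}
Suppose that $V\in\cV$, $U$, and $\Gamma$ satisfy
\begin{equation}
U^jV_j^\T=Y_j,\qquad(LU)_j=\Gamma_jV_j,\qquad V_j=\Gamma_j^\T U^j\qquad\text{for all }j .
\label{eq:kkt}
\end{equation}
Then $\nabla F(V)=0$. For each direction $B$ there is an $A$ such that
\begin{equation}
A_jV_j^\T+U^jB_j^\T=0\quad\text{for all }j
\label{eq:tangent}
\end{equation}
and
\begin{equation}
\tfrac12[\nabla^2F(V)](B,B)=q(A)+\sum_j\|B_j-\Gamma_j^\T A_j\|^2,\qquad q(A):=\cE(A)-\sum_j\|\Gamma_j^\T A_j\|^2 .
\label{eq:hess}
\end{equation}
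\end{prop}

\begin{prop}\label{prop:well}
The existence of a well is an open condition on $(Y,W)$, and every well contains a minimum at infinity. If there is a well and $\rank Y\le r$, then $g_\lambda$ has a spurious valley for all sufficiently small $\lambda>0$.
\end{prop}

Appendix~\ref{app:limit} contains the proofs of Propositions~\ref{prop:scaling}--\ref{prop:well}.

We will combine Proposition~\ref{prop:hessian} with the following consequence of the Morse--Bott lemma. Let $\cN$ be a submanifold of critical points of a smooth function $f$. Call $x\in\cN$ \emph{nondegenerate} if $\nabla^2f(x)$ is positive semidefinite with kernel $T_x\cN$. Near such a point $f\ge f(x)$, with equality exactly on $\cN$.

\subsection{Algorithmic Analysis}

A minimum at infinity attracts gradient descent on the unregularized function $g$. We allow separate stepsizes for the two factors:
\begin{equation}
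U(t+1)=U(t)-\mu_t\nabla_Ug(U(t),V(t)),\qquad V(t+1)=V(t)-\mu_t'\nabla_Vg(U(t),V(t)),
\label{eq:gd}
\end{equation}
where $0<\mu_t'\le\mu_t$.

\begin{thm}\label{thm:escape}
Let $V^\star$ be a minimum at infinity, let $U^\star=U_{0,0}(V^\star)$, and let $\eta>0$. There is a nonempty bounded open set $\cO$ with the following property. If~\eqref{eq:gd} starts in $\cO$ and
\begin{equation}
2\mu_s\left(\|L\|_2+\|V(s)\|^2\right)\le1\qquad\text{for all }s<t,
\label{eq:stable}
\end{equation}
then, with $T=1+\sum_{s<t}\mu_s'$,
\[
\|V(t)\|\asymp T^{1/4},\qquad\|U(t)\|\asymp T^{-1/4},\qquad g(U(t),V(t))\asymp T^{-1/2},
\]
and $\|U^i(t)V(t)^\T-U^{\star i}V^{\star\T}\|\le\eta$ for every node $i$. The implied constants do not depend on $t$, the stepsizes, or the initial point.
\end{thm}

The proof is given in Appendix~\ref{app:escape}.

\begin{remark}\label{rem:diverge}
If $\mu_t=\mu_t'=c(t+1)^{-1/3}$ with $c$ small, then~\eqref{eq:stable} holds for all $t$ by induction, and the iterates diverge.
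\end{remark}

We now turn to DGD+LOCAL itself, which uses a mixing matrix $\widetilde W$ and a constant stepsize $\mu$:
\[
U^j\leftarrow\sum_i\widetilde w_{ji}U^i-2\mu(U^jV_j^\T-Y_j)V_j,\qquad V_j\leftarrow V_j-2\mu(U^jV_j^\T-Y_j)^\T U^j .
\]
The convergence guarantee in~\cite[Theorem 9]{zhu2018} is conditioned on the iterates remaining in the open ball $B_\rho$ about the origin. With $\omega=\max_j\sum_{i\ne j}\widetilde w_{ji}$, the radius must satisfy
\begin{equation}
\mu\max_j\left\{(212+64\pi)\rho^2+34\|Y_j\|+(4+4\pi)\|Y_j\|^2/\rho^2\right\}<1-2\omega .
\label{eq:radius}
\end{equation}

\begin{cor}\label{cor:ball}
Suppose there is a minimum at infinity. Fix a sufficiently small $\tau>0$ and let $\widetilde W=I-2\tau L$. For every stepsize $\mu\in(0,\tau]$, the radius $\rho_\mu=(1000\mu)^{-1/2}$ satisfies~\eqref{eq:radius}, and there is a nonempty open subset of $B_{\rho_\mu}$ from which DGD+LOCAL remains in no ball $B_\rho$ satisfying~\eqref{eq:radius}.
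\end{cor}

\begin{proof}
At $\rho_\mu$ the left side of~\eqref{eq:radius} is at most $0.42+O(\tau)$, while $\omega=O(\tau)$. Put $\kappa=\sqrt{\mu/\tau}\le1$. In the variables $(U/\kappa,\kappa V)$, DGD+LOCAL is~\eqref{eq:gd} with $\mu_t=\tau$ and $\mu_t'=\mu^2/\tau\le\tau$. Start these variables in $\cO$. The original variables then have squared norm $O(\tau/\mu)$, so they lie in $B_{\rho_\mu}$ when $\tau$ is small.

Suppose that they remain in a ball $B_\rho$ satisfying~\eqref{eq:radius}. Gershgorin's theorem gives $\tau\|L\|_2\le\omega$, so
\[
2\tau\left(\|L\|_2+\|\kappa V\|^2\right)\le2\omega+2\mu\rho^2\le1 .
\]
Thus~\eqref{eq:stable} holds for all $t$. Theorem~\ref{thm:escape} then gives $\|V(t)\|\to\infty$, a contradiction.
\end{proof}

\subsection{Geometric Analysis}

The following widths give a favorable landscape for every amount of weight decay.

\begin{thm}\label{thm:upper}
Let $k=\rank Y$ and $\lambda>0$. Every critical point of $g_\lambda$ is a global minimizer or a strict saddle in each of the following cases:
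\begin{enumerate}
\item[(a)] $k=1$ and $r\ge3$;
\item[(b)] the graph is complete with equal weights and $r\ge k+1$;
\item[(c)] $r\ge kJ$.
\end{enumerate}
In addition, $g_\lambda$ has no spurious valley if
\begin{enumerate}
\item[(d)] $r(r+1)>Jk(k+1)$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:upper}. Part (a) adapts the averaging over tangent directions used in~\cite{markdahl,mcrae}, with a rescaling at each node in the spirit of~\cite{mcrae2025}. Parts (c) and (d) adapt the rank arguments of~\cite{burer,journee}.

\section{Analysis of the Critical Width}
\label{sec:width}

\subsection{Narrow Factors}

At the exact width, weight decay creates spurious valleys on every network.

\begin{prop}\label{prop:exact}
Suppose $J\ge2$ and $\rank Y_j=\rank Y=r$ for all $j$. For all sufficiently small $\lambda>0$, some sublevel set of $g_\lambda$ has at least $2^J-2$ spurious valleys.
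\end{prop}

Thus the width in Theorem~\ref{thm:upper}(b) is optimal. So is the width in part (a), by an analogue of the twisted states of oscillator rings~\cite{wiley}.

\begin{prop}\label{prop:ring}
Consider a ring of $12$ nodes with unit conductances, scalar data $Y_j=(2-\sqrt3)^{1/2}$, and $r=2$. Then $F$ has a well.
\end{prop}

Both propositions are established in Appendix~\ref{app:narrow}.

\subsection{A Network of Hexagons}
\label{sec:hex}

Fix integers $d\ge1$ and $N\ge2$ and a width $r$ with $2d\le r\le Nd$. For each $a\in\{1,\dots,N\}$ and $p\in\Z_6$, the network has an \emph{outer} node $(a,p)$ and an \emph{inner} node $(a,p)'$, so that $J=12N$. There are three kinds of edges:
\begin{itemize}
\item $(a,p)$ is joined to $(a,p+1)$ with conductance $1$, forming $N$ hexagons;
\item $(a,p)$ is joined to $(a,p)'$ with conductance $12$;
\item any two inner nodes are joined with conductance $1000$.
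\end{itemize}
Give hexagon $a$ an orthogonal $d\times d$ matrix $T_a$, and set
\[
P_{a,p}=\begin{bmatrix}\cos(\pi p/3)\,I_d\\ \sin(\pi p/3)\,T_a\end{bmatrix},\qquad
P^\perp_{a,p}=\begin{bmatrix}-\sin(\pi p/3)\,I_d\\ \cos(\pi p/3)\,T_a\end{bmatrix},\qquad
\delta=\frac{12}{6000N+11},\qquad\ell=13-12\delta .
\]
The matrices $T_a$ matter only for Theorem~\ref{thm:valley}. On a first reading one may take $d=1$ and $T_a=1$. Let
\[
\cQ=\Big\{(Q_1,\dots,Q_N):\ Q_a\in\R^{d\times r},\ Q_aQ_a^\T=I_d,\ \textstyle\sum_aQ_a^\T Q_a\succ\frac12I_r\Big\}.
\]
This is an open subset of a product of Stiefel manifolds. It is nonempty because $r\le Nd$ allows every standard basis vector to appear as a row of some $Q_a$. The following table specifies the data, together with a configuration for each $Q\in\cQ$:
\begin{equation}
\begin{array}{c|c|ccc}
j&Y_j&U^j&V_j&\Gamma_j\\ \hline
(a,p)&\sqrt\ell\,P_{a,p}&P_{a,p}Q_a&\sqrt\ell\,Q_a&\sqrt\ell\,P_{a,p}\\[2pt]
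(a,p)'&\delta^2P_{a,p}&\delta P_{a,p}Q_a&\delta Q_a&P_{a,p}
\end{array}
\label{eq:table}
\end{equation}
Here $n=\rank Y=2d$. Write $V(Q)\in\cV$ for the right factor in~\eqref{eq:table}, and let $\cN=V(\cQ)$.

\begin{prop}\label{prop:hex}
The set $\cN$ is a manifold of critical points of $F$ on which $F$ is constant. Each of its points is nondegenerate, and hence is a minimum at infinity.
\end{prop}

The proof is given in Appendix~\ref{app:hex}. Its key step is that~\eqref{eq:tangent} forces $(P^\perp_{a,p})^\T A_jQ_a^\T=0$. Together these constraints prevent the inner clique from moving as a whole, and with the clique held in place each hexagon is stable. For rank-one data there is no such constraint within the column space of $Y$. The freely rotating hexagons play the role of the antipodal pairs in~\cite{ocarroll}.

\begin{thm}\label{thm:local}
For the network and data above and all sufficiently small $\lambda>0$, the function $g_\lambda$ has a spurious local minimizer at which $g_\lambda\asymp\sqrt\lambda$ and $\sum_jU^j=0$.
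\end{thm}

These minimizers lie in flat families. With more hexagons and some weak extra edges, they can be confined to a well.

\begin{thm}\label{thm:valley}
Let $d\ge1$, $s\ge2$, and $r=sd$. There are a network with $J=24s(s+1)$ nodes and data $Y_j\in\R^{2d\times d}$ for which $F$ has a well. Consequently, for every $(Y,W)$ in a nonempty open set, $g_\lambda$ has a spurious valley for all sufficiently small $\lambda>0$.
\end{thm}

Appendices~\ref{app:local} and~\ref{app:valley} contain the proofs of these two theorems.

\begin{remark}
By Proposition~\ref{prop:hex}, Theorem~\ref{thm:escape} and Corollary~\ref{cor:ball} apply to rank-two data at every width $r\ge2$, on a network of $12r$ nodes. Along the trajectories of Remark~\ref{rem:diverge}, every residual $U^jV_j^\T-Y_j$ and every difference $U^i-U^j$ tends to zero. Yet $\sum_jU^{\star j}=0$, so the average $\bar U$ of the copies satisfies $\|\bar UV^\T\|\le\eta$ at all times. A stopping rule based on the loss and the absolute consensus error would report success for an averaged model that predicts nearly zero.
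\end{remark}

\subsection{The Critical Width}

Let $\rloc(k,J)$ be the least integer $r_0\ge k$ such that $g_\lambda$ has no spurious local minimizer for any width $r\ge r_0$, any connected network with at most $J$ nodes, any data of rank at most $k$, and any $\lambda>0$. Define $\rval(k,J)$ in the same way with spurious valleys.

\begin{thm}\label{thm:main}
For $J\ge12$ we have $\rloc(1,J)=\rval(1,J)=3$. For $k\ge2$ and $J\ge1$,
\[
\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac J{12}\Big\rfloor<\rloc(k,J)\le kJ,\qquad
\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac{\sqrt J}6\Big\rfloor<\rval(k,J)\le\big\lceil(k+1)\sqrt J\,\big\rceil .
\]
In particular, $\rloc=\Theta(kJ)$ and $\rval=\Theta(k\sqrt J)$ for $k\ge2$, with absolute constants.
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and the inequality $\rval\le\rloc$. For $k=1$, Propositions~\ref{prop:ring} and~\ref{prop:well} give a spurious valley at width $2$.

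Now let $k\ge2$, and put $d=\lfloor k/2\rfloor$, $N=\lfloor J/12\rfloor$, and $s=\lfloor\sqrt J/6\rfloor$. If $N\ge2$, Theorem~\ref{thm:local} gives a spurious local minimizer at width $Nd$. If $s\ge2$, then $24s(s+1)\le36s^2\le J$, and Theorem~\ref{thm:valley} gives a spurious valley at width $sd$. If $N\le1$ or $s\le1$, the corresponding lower bound holds because $r_0\ge k>d$. The bound $r_0\ge k$ also gives the stated orders when $J$ is small.
\end{proof}

\begin{remark}
The lower bounds are worst-case statements, and we have not optimized their constants. Theorem~\ref{thm:escape} does not estimate how often a standard random initialization diverges, nor does it describe the iterates after~\eqref{eq:stable} fails. We also leave open whether, when $\lambda=0$, the widths in Theorem~\ref{thm:upper}(a)--(c) make almost every gradient trajectory bounded.
\end{remark}

\appendix

\section{Proofs of Propositions~\ref{prop:scaling}--\ref{prop:well}}
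\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:scaling}]
System~\eqref{eq:system} is square, so consider a solution with $Y=0$. Pairing the first equation with $U$ gives $\cE(U)+\nu\|U\|^2+\epsilon\|\Gamma\|^2=0$. Hence the copies are equal, $LU=0$, and $\nu U=0$. Then $\Gamma_jV_j=0$, so $\Gamma=0$ because each $V_j$ has full row rank. Finally $U^1V^\T=0$, so $U=0$ because $V$ has full column rank. The system is therefore nonsingular, and Cramer's rule gives analyticity.

For $\epsilon>0$, system~\eqref{eq:system} is the optimality condition of the convex problem
\[
\min_U\ \epsilon^{-1}\sum_j\|U^jV_j^\T-Y_j\|^2+\cE(U)+\nu\|U\|^2 ,
\]
whose value is $\epsilon\|\Gamma\|^2+\sum_j\langle\Gamma_j,U^jV_j^\T\rangle=\langle\Gamma,Y\rangle$. For $\epsilon=\nu=0$ it is the optimality condition in~\eqref{eq:F}, with the same expression for the value. The derivative formulas follow from the envelope theorem when $\epsilon>0$, and by continuity when $\epsilon=0$. Substituting $(\lambda^{1/4}U,\lambda^{-1/4}V)$ into~\eqref{eq:glambda} gives~\eqref{eq:rescale}.
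\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hessian}]
The right side of the first equation in~\eqref{eq:hess} equals the quadratic form
\[
\bar q(A,B)=\cE(A)+\|B\|^2-2\sum_j\langle\Gamma_j,A_jB_j^\T\rangle .
\]
By~\eqref{eq:kkt}, we have $U=U_{0,0}(V)$, and $(U,V)$ lies in the kernel of $\bar q$. For $V'\in\cV$ and $U'=U_{0,0}(V')$, the constraint in~\eqref{eq:F} gives
\[
F(V')-2\langle\Gamma,Y\rangle=\bar q(U',V')=\bar q(U'-U,V'-V).
\]
Thus $\nabla F(V)=0$, and~\eqref{eq:hess} holds when $A$ is the derivative of $U_{0,0}$ at $V$ in the direction $B$. Differentiating the constraint gives~\eqref{eq:tangent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:well}]
Openness follows from the joint continuity in Proposition~\ref{prop:scaling}. A minimizer of $F$ over a well $K$ lies in the interior of $K$, so it is a local minimizer.

Choose $c$ with $\min_KF<c<\min_{\partial K}F$. For small $\lambda$ the same inequalities hold for $F_\lambda$. By~\eqref{eq:rescale}, the sublevel set $\{g_\lambda\le c\sqrt\lambda\}$ then has points with $\lambda^{1/4}V\in K$ and has none with $\lambda^{1/4}V\in\partial K$. Hence one of its components lies entirely in $\{\lambda^{1/4}V\in K\}$. On that component
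\[
g_\lambda\ge\lambda\|V\|^2\ge\sqrt\lambda\min_{V'\in K}\|V'\|^2 ,
\]
which exceeds the global minimum for small $\lambda$ by~\eqref{eq:globalvalue}.
\end{proof}

\section{Proof of Theorem~\ref{thm:escape}}
\label{app:escape}

We show that $U$ tracks the minimizer of $g(\cdot,V)$, and that the direction of $V$ then performs a perturbed gradient descent. That descent is controlled by a variant of the {\L}ojasiewicz length argument in~\cite{absil}.

\paragraph{Setup.}
The function $\Phi$ is homogeneous of degree $-2$, so $\langle\nabla\Phi(V),V\rangle=-2\Phi(V)$. Criticality of $V^\star$ gives $\Phi(V^\star)=\|V^\star\|^2>0$. The analytic function $\psi(V)=\|V\|^2\Phi(V)$ is scale invariant and has a local minimum $\psi^\star$ at $\Theta^\star=V^\star/\|V^\star\|$. Choose a closed ball $\mathcal B\subset\cV$ of radius $2\varrho$ about $\Theta^\star$ on which
\begin{equation}
\Phi>0,\qquad\psi\ge\psi^\star,\qquad(\psi-\psi^\star)^\theta\le C\|\nabla\psi\|
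\label{eq:loj}
\end{equation}
for some $\theta\in[\frac12,1)$ and $C>0$. The last condition is the {\L}ojasiewicz inequality for analytic functions.

Let $\widehat U(V)$ minimize $g(\cdot,V)$, and let $\widehat R_j=Y_j-\widehat U^jV_j^\T$. For any scalar $\sigma>0$, Proposition~\ref{prop:scaling} and its proof give
\begin{equation}
\widehat U(V)=\sigma^{-1}U_{\sigma^{-2},0}(V/\sigma),\qquad\widehat R=\sigma^{-2}\Gamma_{\sigma^{-2},0}(V/\sigma).
\label{eq:Uhat}
\end{equation}
From now on let $\sigma=\|V\|$, $\Theta=V/\sigma$, and $E=U-\widehat U(V)$. Call $(U,V)$ \emph{good} if
\[
\sigma\ge\sigma_0,\qquad\|\Theta-\Theta^\star\|\le\varrho,\qquad\|E\|\le\sigma^{-4}.
\]
The number $\sigma_0$ will be large, and the constants in the one-step estimates below do not depend on it. Consider one step from a good point, with stepsizes $\mu'\le\mu$ satisfying~\eqref{eq:stable}. A superscript $+$ marks the new iterate. Put $h=\mu'\sigma^{-4}$, so that $h\le\sigma^{-6}$.

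\paragraph{The update of $V$.}
The residual is $R_j=Y_j-U^jV_j^\T=\widehat R_j-E^jV_j^\T$. Since $U=O(\sigma^{-1})$ and $\widehat R=O(\sigma^{-2})$,
\[
R_j^\T U^j-\widehat R_j^\T\widehat U^j=\widehat R_j^\T E^j-V_j(E^j)^\T U^j=O(\sigma^{-4}).
\]
We have $\nabla_{V_j}g=-2R_j^\T U^j$. By~\eqref{eq:Uhat} and Proposition~\ref{prop:scaling}, it follows that $\nabla_Vg=\sigma^{-3}\nabla\Phi(\Theta)+O(\sigma^{-4})$. Therefore $V^+/\sigma=\Theta-h\nabla\Phi(\Theta)+O(h/\sigma)$. Using $\nabla\psi(\Theta)=\nabla\Phi(\Theta)+2\Phi(\Theta)\Theta$, we obtain
\begin{equation}
\sigma^+=\sigma\big(1+2h\Phi(\Theta)+O(h/\sigma)\big),\qquad\Theta^+=\Theta-h\nabla\psi(\Theta)+O(h/\sigma).
\label{eq:polar}
\end{equation}
For large $\sigma_0$, this shows that $\sigma^+>\sigma$ and that $\Theta^+$ and $V^+/\sigma$ lie in $\mathcal B$.

\paragraph{The update of $U$.}
We have $\nabla_Ug=2HE$, where $H$ is the symmetric operator with quadratic form $\cE(E)+\sigma^2\sum_j\|E^j\Theta_j^\T\|^2$. Every point of the compact set $\mathcal B$ has full column rank, so $H\succeq c_0I$ for a constant $c_0>0$. Condition~\eqref{eq:stable} gives $2\mu H\preceq I$. Applying~\eqref{eq:Uhat} to $V$ and $V^+$ with the same $\sigma$ shows that $\widehat U(V^+)-\widehat U(V)=O(h/\sigma)$. Hence
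\[
\|E^+\|\le\sigma^{-4}\big(1-2c_0\mu+O(\mu/\sigma)\big),\qquad\text{while}\qquad(\sigma^+)^{-4}\ge\sigma^{-4}\big(1-O(\mu\sigma^{-4})\big).
\]
Thus $\|E^+\|\le(\sigma^+)^{-4}$ for large $\sigma_0$.

\paragraph{The direction stays close to $\Theta^\star$.}
By~\eqref{eq:polar}, Taylor's theorem, and Young's inequality, there are constants $C_1,c_1>0$ such that
\[
\psi(\Theta^+)\le\psi(\Theta)-\tfrac h2\|\nabla\psi(\Theta)\|^2+C_1h\sigma^{-2},\qquad(\sigma^+)^{-2}\le\sigma^{-2}-c_1h\sigma^{-2}.
\]
Define
\[
\Psi=\psi(\Theta)-\psi^\star+\frac{C_1+1/2}{c_1}\,\sigma^{-2},\qquad\xi=\|\nabla\psi(\Theta)\|+\sigma^{-1}.
\]
Then $0<\Psi^+\le\Psi-h\xi^2/4$. Also $\Psi^\theta=O(\xi)$, by~\eqref{eq:loj} and $\theta\ge\frac12$, and $\|\Theta^+-\Theta\|=O(h\xi)$, by~\eqref{eq:polar}. Concavity of $x\mapsto x^{1-\theta}$ now gives a constant $c_2>0$ with
\begin{equation}
\Psi^{1-\theta}-(\Psi^+)^{1-\theta}\ge(1-\theta)\Psi^{-\theta}(\Psi-\Psi^+)\ge c_2\|\Theta^+-\Theta\| .
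\label{eq:length}
\end{equation}
Take
\[
\cO=\{\sigma_0<\sigma<2\sigma_0,\ \ \|\Theta-\Theta^\star\|<\sigma_0^{-1},\ \ \|E\|<\sigma^{-4}\}.
\]
On this set $\Psi=O(\sigma_0^{-2})$. If all iterates before time $t$ are good, summing~\eqref{eq:length} gives
\begin{equation}
\|\Theta(t)-\Theta^\star\|\le\sigma_0^{-1}+O\big(\sigma_0^{-2(1-\theta)}\big).
\label{eq:close}
\end{equation}
This is less than $\varrho$ for large $\sigma_0$. By induction, the iterates are good for as long as~\eqref{eq:stable} holds.

\paragraph{Conclusion.}
By~\eqref{eq:polar}, $(\sigma^+)^4-\sigma^4=\mu'(8\Phi(\Theta)+O(1/\sigma))\asymp\mu'$. Once $\sigma_0$ is fixed, this gives $\sigma(t)\asymp T^{1/4}$. At good points
\[
\sigma U=U_{0,0}(\Theta)+O(\sigma^{-2}),\qquad R=O(\sigma^{-2}),\qquad\sigma^2g=\Phi(\Theta)+O(\sigma^{-2}),
\]
which gives the other two rates. Finally, $U^iV^\T=U^i_{0,0}(\Theta)\Theta^\T+O(\sigma^{-2})$, and $U^i_{0,0}(\Theta^\star)\Theta^{\star\T}=U^{\star i}V^{\star\T}$ by homogeneity. The last claim therefore follows from~\eqref{eq:close} when $\sigma_0$ is large enough. \qed

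\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Let $(U,V)$ be a critical point of $g_\lambda$ and put $R_j=Y_j-U^jV_j^\T$. Then
\begin{equation}
(LU)_j+\lambda U^j=R_jV_j,\qquad\lambda V_j=R_j^\T U^j .
\label{eq:crit}
\end{equation}
Hence $SU=0$, where $S=(L+\lambda I)\otimes I_n-\lambda^{-1}\diag(R_1R_1^\T,\dots,R_JR_J^\T)$. Expanding the squares shows that, for every $(A,B)$,
\begin{equation}
g_\lambda(A,B)-g_\lambda(U,V)=\langle A,SA\rangle+\lambda\sum_j\|B_j-\lambda^{-1}R_j^\T A_j\|^2+\sum_j\|A_jB_j^\T-U^jV_j^\T\|^2 .
\label{eq:identity}
\end{equation}
Indeed, the two sides differ by a constant, and both vanish at $(U,V)$. In particular, $(U,V)$ is a global minimizer if $S\succeq0$.

Let $\Pi$ be the projection onto the orthogonal complement of the column space of $Y$, applied to each block. Pairing the first equation of~\eqref{eq:crit} with $\Pi U^j$ and summing gives
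\[
\cE(\Pi U)+\lambda\|\Pi U\|^2+\sum_j\|\Pi U^jV_j^\T\|^2=0 .
\]
So $\Pi U^j=0$ and $\Pi R_j=0$, and on the range of $\Pi$ the matrix $S$ acts as $L+\lambda I\succ0$. We may therefore discard these coordinates and assume $n=k\ge1$.

Now suppose that the Hessian at $(U,V)$ is positive semidefinite. Define
\[
\mathcal T=\{A:\ A_j(U^j)^\T+U^jA_j^\T=0\text{ for all }j\}.
\]
For $A\in\mathcal T$ and $B_j=\lambda^{-1}R_j^\T A_j$, equation~\eqref{eq:crit} gives $A_jV_j^\T+U^jB_j^\T=0$. Evaluating~\eqref{eq:identity} at $(U+tA,V+tB)$ yields $t^2\langle A,SA\rangle+O(t^4)$. Thus
\begin{equation}
\langle A,SA\rangle\ge0\qquad\text{for all }A\in\mathcal T .
\label{eq:second}
\end{equation}
If $Ux=0$ for some $x\ne0$, then $zx^\T\in\mathcal T$ for every $z$, and so $S\succeq0$. To prove global optimality it is thus enough to show that $\rank U<r$.

\paragraph{Part (a).}
Here $S$ is $J\times J$ and $S_{ij}=-2w_{ij}\le0$ for $i\ne j$. Write $U^j=s_jx_j^\T$ with $s_j\ge0$ and $\|x_j\|=1$. Put $c_{ij}=\langle x_i,x_j\rangle$ and $\Pi_j=I-x_jx_j^\T$. For $l=1,\dots,r$ define $A^l\in\mathcal T$ by $A_j^l=s_je_l^\T\Pi_j$. Since $\operatorname{tr}(\Pi_i\Pi_j)=r-2+c_{ij}^2$ and $SU=0$,
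\[
\sum_l\langle A^l,SA^l\rangle=\sum_l\langle A^l,SA^l\rangle-(r-1)\langle U,SU\rangle=\sum_{i\ne j}S_{ij}s_is_j(1-c_{ij})(r-2-c_{ij}).
\]
Each term on the far left is nonnegative by~\eqref{eq:second}, and each term on the far right is nonpositive because $r\ge3$. Hence all of them vanish. In particular, $x_i=x_j$ on every edge with $s_is_j>0$.

Since the form~\eqref{eq:second} is positive semidefinite on $\mathcal T$ and vanishes at $A^l$, we also have $\langle A,SA^l\rangle=0$ for all $A\in\mathcal T$. If $s_j=0$, then row $j$ of $A$ is unrestricted, so $\sum_iS_{ji}s_i\Pi_i=0$. Taking the trace shows that $s_i=0$ at every neighbor $i$ of $j$. By connectivity, either $U=0$, or all $s_j$ are positive and all $x_j$ are equal. In both cases $\rank U\le1<r$.

\paragraph{Part (b).}
Let $c$ be the common conductance. Then $S=\diag(D_1,\dots,D_J)-c\,\mathbf 1\mathbf 1^\T\otimes I_k$ for some $k\times k$ matrices $D_j$. The equation $SU=0$ reads $D_jU^j=G$, where $G=c\sum_iU^i$. If $\rank G=k$, then every $D_j$ is invertible and $U^j=D_j^{-1}G$, so $\rank U=k<r$.

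Otherwise $\ker G$ contains orthonormal vectors $x$ and $y$. Put $\Omega=xy^\T-yx^\T$, so that $G\Omega=0$. Fix $j$, and let $A\in\mathcal T$ have $A_j=U^j\Omega$ and all other blocks zero. Then $\langle A,SA\rangle=-c\|U^j\Omega\|^2$, so~\eqref{eq:second} gives $U^jx=U^j\Omega y=0$. This holds for every $j$, and hence $\rank U<r$.

\paragraph{Part (c).}
The matrix $U$ has $kJ\le r$ rows. Either $\rank U<r$, or $U$ is square and invertible, in which case $S=0$.

\paragraph{Part (d).}
Let $(U,V)$ minimize $g_\lambda$ over a component of a sublevel set. It is a local minimizer, so the reduction to $n=k$ applies. The equations $U^jH(U^j)^\T=0$ for $j=1,\dots,J$ impose at most $Jk(k+1)/2$ linear conditions on a symmetric $r\times r$ matrix $H$. They therefore have a nonzero solution, which we scale to have smallest eigenvalue $-1$. By~\eqref{eq:crit}, $U^jHV_j^\T=0$ as well.

Let $M_t=(I+tH)^{1/2}$ for $0\le t\le1$. All three terms on the right of~\eqref{eq:identity} vanish at $(UM_t,VM_t)$. So $(UM_1,VM_1)$ minimizes $g_\lambda$ over the same component, and it is a local minimizer. Since $\rank(UM_1)<r$, it is a global minimizer. \qed

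\section{Proofs of Propositions~\ref{prop:exact} and~\ref{prop:ring}}
\label{app:narrow}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let the columns of $E\in\R^{n\times r}$ be an orthonormal basis of the column space of $Y$, and let $b=\min_j\sigma_r(Y_j)>0$. On the set $\{g_\lambda\le b^2/4\}$ we have
\[
\sigma_r(E^\T U^j)\,\|V\|\ge\sigma_r(E^\T U^jV_j^\T)\ge b/2 .
\]
So the signs of the $J$ determinants $\det(E^\T U^j)$ are constant on each component of this set.

Every sign pattern occurs when $\lambda$ is small. Indeed, with $D_j=\diag(\pm1,1,\dots,1)$, the point $U^j=\lambda^{1/4}ED_j$, $V_j=\lambda^{-1/4}Y_j^\T ED_j$ has $g_\lambda=O(\sqrt\lambda)$. At a global minimizer, \eqref{eq:globalvalue} gives $\|V\|=O(1)$ and $\|U^i-U^j\|=O(\sqrt\lambda)$. The matrices $E^\T U^j$ are then uniformly invertible and close to each other, so their determinants have the same sign. Each of the $2^J-2$ mixed patterns therefore gives a spurious valley.
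\end{proof}

We next record an identity for rings, which is also used in Appendix~\ref{app:hex}. Let $\vartheta=2\pi/M$, and let $[\,P_p\ P_p^\perp\,]$, $p\in\Z_M$, be orthogonal matrices with
\[
P_{p+1}=\cos\vartheta\,P_p+\sin\vartheta\,P_p^\perp,\qquad P_{p+1}^\perp=-\sin\vartheta\,P_p+\cos\vartheta\,P_p^\perp .
\]
Write $(\Delta X)_p=X_{p+1}-X_p$. If $X_p=P_p\alpha_p+P_p^\perp\beta_p$, then expanding $\langle X_p,X_{p+1}\rangle$ gives
\begin{equation}
\|\Delta X\|^2=(2-2\cos\vartheta)\|X\|^2+\cos\vartheta\left(\|\Delta\alpha\|^2+\|\Delta\beta\|^2\right)+2\sin\vartheta\sum_p\langle\alpha_p,\beta_{p+1}-\beta_{p-1}\rangle .
\label{eq:ring}
\end{equation}
The spectral gap of the ring gives $\|\Delta\alpha\|^2\ge(2-2\cos\vartheta)\|\alpha\|^2$ whenever $\sum_p\alpha_p=0$.

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
Let $\vartheta=\pi/6$, $c=\cos\vartheta$, $b=2-2c=2-\sqrt3$, and $P_p=(\cos p\vartheta,\sin p\vartheta)^\T$. Then $U^p=P_p^\T$, $V_p=\sqrt b\,P_p^\T$, and $\Gamma_p=\sqrt b$ satisfy~\eqref{eq:kkt}. The rotations of $V$ form a circle of critical points of $F$.

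Let $A$ and $B$ be as in Proposition~\ref{prop:hessian}, and write $A_p^\T=P_p\alpha_p+P_p^\perp\beta_p$. By~\eqref{eq:tangent}, $B_pP_p=-\sqrt b\,\alpha_p$, so $\|B_p-\sqrt bA_p\|^2\ge4b\alpha_p^2$. Let $\alpha^\circ$ be $\alpha$ minus its mean. The last sum in~\eqref{eq:ring} depends on $\alpha$ only through $\alpha^\circ$, and hence
\[
\tfrac12[\nabla^2F(V)](B,B)\ge(4+c)b\|\alpha^\circ\|^2-2\|\alpha^\circ\|\|\Delta\beta\|+c\|\Delta\beta\|^2+4b\|\alpha-\alpha^\circ\|^2 .
\]
Since $(4+c)bc=(13\sqrt3-18)/4>1$, the Hessian is positive semidefinite, and it can vanish only if $\alpha=0$ and $\beta$ is constant. In that case $q(A)=0$, so~\eqref{eq:hess} forces $B=\sqrt bA$, which is tangent to the circle. By rotation invariance every point of the circle is nondegenerate. A small closed neighborhood of the circle is therefore a well.
\end{proof}

\section{Proof of Proposition~\ref{prop:hex}}
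\label{app:hex}

Write $A_{a,p}$ and $A'_{a,p}$ for the outer and inner blocks of a matrix $A$, and let $Z$ be the mean of the $6N$ inner blocks. Then
\begin{equation}
\cE(A)=\sum_{a,p}\Big(\|A_{a,p+1}-A_{a,p}\|^2+12\|A_{a,p}-A'_{a,p}\|^2+6000N\|A'_{a,p}-Z\|^2\Big).
\label{eq:hexenergy}
\end{equation}

\paragraph{Criticality.}
For arbitrary $D_a\in\R^{d\times r}$, let $X(D)$ have outer blocks $P_{a,p}D_a$ and inner blocks $\delta P_{a,p}D_a$. We have $\sum_pP_{a,p}=0$ and $P_{a,p-1}+P_{a,p+1}=P_{a,p}$. So the outer and inner blocks of $LX(D)$ are
\[
\big(1+12(1-\delta)\big)P_{a,p}D_a=\ell P_{a,p}D_a,\qquad\big(6000N\delta-12(1-\delta)\big)P_{a,p}D_a=\delta P_{a,p}D_a .
\]
In other words, $(LX(D))_j=\Gamma_j\Gamma_j^\T X(D)_j$, so $X(D)$ lies in the kernel of $q$. Taking $D=Q$ verifies the middle equation of~\eqref{eq:kkt}, and the other two are immediate from~\eqref{eq:table}. Thus $V(Q)$ is critical. Its value $F(V(Q))=\langle\Gamma,Y\rangle+\|V(Q)\|^2$ does not depend on $Q$.

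\paragraph{Reduction.}
Let $A$ and $B$ be as in Proposition~\ref{prop:hessian}. Multiplying~\eqref{eq:tangent} at an inner node by $(P_{a,p}^\perp)^\T$ gives
\begin{equation}
(P^\perp_{a,p})^\T A'_{a,p}Q_a^\T=0 .
\label{eq:pin}
\end{equation}
We claim that~\eqref{eq:pin} implies $q(A)\ge0$, with equality only if $A=X(D)$ for some $D$. Subtracting $X(D)$ from $A$ affects neither $q(A)$ nor~\eqref{eq:pin}. Writing $A_{a,p}=P_{a,p}\alpha_{a,p}+P^\perp_{a,p}\beta_{a,p}$, we may therefore assume that $\sum_p\alpha_{a,p}=0$ for each $a$. We must show that $q(A)>0$ unless $A=0$. We bound the three parts of~\eqref{eq:hexenergy} in turn.

\paragraph{The clique.}
Let $\Sigma=\sum_{a,p}\|A'_{a,p}-Z\|^2$. By~\eqref{eq:pin}, the identity $\sum_pP^\perp_{a,p}(P^\perp_{a,p})^\T=3I$, and the definition of $\cQ$,
\[
\Sigma\ge\sum_{a,p}\|(P_{a,p}^\perp)^\T ZQ_a^\T\|^2=3\sum_a\|ZQ_a^\T\|^2\ge\tfrac32\|Z\|^2 .
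\]
Hence $\|A'\|^2=\Sigma+6N\|Z\|^2\le5N\Sigma$. The clique thus contributes at least $1200\|A'\|^2$.

\paragraph{The hexagons.}
By~\eqref{eq:ring} with $\vartheta=\pi/3$ and the spectral gap, the hexagons contribute at least
\[
\tfrac32\|\alpha\|^2+\|\beta\|^2-2\sqrt3\,\|\alpha\|\|\beta\|\ge\tfrac54\|\alpha\|^2-11\|\beta\|^2 .
\]

\paragraph{The edges between outer and inner nodes.}
Since $24xy\le x^2/8+1152y^2$, these edges contribute at least
\[
\left(12-\tfrac18\right)\left(\|\alpha\|^2+\|\beta\|^2\right)-1152\|A'\|^2 .
\]

\paragraph{Conclusion.}
We have $\sum_j\|\Gamma_j^\T A_j\|^2\le13\|\alpha\|^2+\|A'\|^2$. Subtracting this from the sum of the three bounds gives
\[
q(A)\ge\tfrac18\|\alpha\|^2+\tfrac78\|\beta\|^2+47\|A'\|^2 ,
\]
which proves the claim.

By~\eqref{eq:hess}, the Hessian is positive semidefinite. If it vanishes at $B$, then the original $A$ equals $X(D)$ for some $D$, and $B_j=\Gamma_j^\T A_j$. So $B$ has outer blocks $\sqrt\ell D_a$ and inner blocks $\delta D_a$. Equation~\eqref{eq:tangent} then reads $D_aQ_a^\T+Q_aD_a^\T=0$, which says that $B$ is tangent to $\cN$. Conversely, vectors tangent to a manifold of critical points lie in the kernel of the Hessian. \qed

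\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Let $V(Q;x,x')$ have outer blocks $xQ_a$ and inner blocks $x'Q_a$. For $x,x'>0$, we seek a solution of~\eqref{eq:system} in which $U$ has outer and inner blocks $uP_{a,p}Q_a$ and $u'P_{a,p}Q_a$, and $\Gamma$ has blocks $\gamma P_{a,p}$ and $\gamma'P_{a,p}$. The system becomes
\begin{align*}
(13+\nu)u-12u'&=\gamma x,& ux+\epsilon\gamma&=\sqrt\ell,\\
(6000N+12+\nu)u'-12u&=\gamma'x',& u'x'+\epsilon\gamma'&=\delta^2 .
\end{align*}
These four equations do not involve $Q$. They are nonsingular, because a nonzero solution of their homogeneous version would give one for~\eqref{eq:system}. So the solution of~\eqref{eq:system} has this form, and in particular $\sum_jU^j=0$.

By Proposition~\ref{prop:scaling}, the function $\varphi_\lambda(x,x')=F_\lambda(V(Q;x,x'))$ is independent of $Q$. Moreover, the gradient of $F_\lambda$ at $V(Q;x,x')$ lies in the plane $\{V(Q;y,y'):y,y'\in\R\}$. Hence, if $(x,x')$ is critical for $\varphi_\lambda$, then $V(Q;x,x')$ is critical for $F_\lambda$ for every $Q\in\cQ$.

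This plane is orthogonal to $T_{V(Q)}\cN$. By Proposition~\ref{prop:hex}, the point $(\sqrt\ell,\delta)$ is therefore a critical point of $\varphi_0$ with positive definite Hessian. The implicit function theorem, with parameter $\sqrt\lambda$, gives critical points $(x_\lambda,x_\lambda')$ of $\varphi_\lambda$ that converge to $(\sqrt\ell,\delta)$. Thus $\cN_\lambda=V(\cQ;x_\lambda,x_\lambda')$ is a manifold of critical points of $F_\lambda$, of the same dimension as $\cN$.

Fix $Q\in\cQ$ and put $V_\lambda=V(Q;x_\lambda,x'_\lambda)$. For small $\lambda$, continuity shows that $\nabla^2F_\lambda(V_\lambda)$ has at least $\operatorname{codim}\cN$ positive eigenvalues. Its kernel contains the tangent space of $\cN_\lambda$. So $V_\lambda$ is nondegenerate, and it is a local minimizer of $F_\lambda$. By~\eqref{eq:rescale}, the point
\[
\big(\lambda^{1/4}U_{\sqrt\lambda,\lambda}(V_\lambda),\ \lambda^{-1/4}V_\lambda\big)
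\]
is a local minimizer of $g_\lambda$ with value $\sqrt\lambda\,(F(V(Q))+o(1))$. Since $F(V(Q))>0$ and $\rank Y=2d\le r$, it is spurious by~\eqref{eq:globalvalue}. \qed

\section{Proof of Theorem~\ref{thm:valley}}
\label{app:valley}

Index the standard basis of $\R^d$ by $c\in\Z_d$, and define four symmetric orthogonal matrices by
\[
O_0=I,\qquad O_1=I-2e_0e_0^\T,\qquad O_2e_c=e_{-c},\qquad O_3e_c=e_{1-c}.
\]
The product $O_3O_2$ is the cyclic shift. A matrix that commutes with all four therefore commutes with every $e_ce_c^\T$, and so it is diagonal.

Use the network of Section~\ref{sec:hex} with $r=sd$ and $N=4s+4\binom s2=2s(s+1)$. The hexagons are of two kinds, where $l$ ranges over $\{0,1,2,3\}$:
\begin{itemize}
\item hexagons $(i,l)$ with $1\le i\le s$, for which $T_{(i,l)}=O_l$;
\item hexagons $(i,j,l)$ with $1\le i<j\le s$, for which $T_{(i,j,l)}=I$.
\end{itemize}
On the product of Stiefel manifolds define
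\[
h(Q)=\sum_{i}\sum_{l=1}^3\|O_lQ_{(i,l)}-Q_{(i,0)}\|^2+\sum_{i<j}\sum_{l=0}^3\|\sqrt2\,Q_{(i,j,l)}-Q_{(i,0)}-Q_{(j,l)}\|^2 .
\]

\paragraph{The zeros of $h$.}
At a zero of $h$, each matrix $(Q_{(i,0)}+O_lQ_{(j,0)})/\sqrt2$ with $i<j$ has orthonormal rows. With $H=Q_{(i,0)}Q_{(j,0)}^\T$, this means that $HO_l+O_lH^\T=0$. The case $l=0$ shows that $H$ is skew-symmetric. The other cases then show that $H$ commutes with every $O_l$, so $H$ is diagonal and hence zero. The matrices $Q_{(1,0)},\dots,Q_{(s,0)}$ are thus the row blocks of an orthogonal $r\times r$ matrix, and $\sum_aQ_a^\T Q_a\succeq I$. Conversely, every orthogonal $r\times r$ matrix gives a zero of $h$. So the zero set $\mathcal Z$ of $h$ is a nonempty compact subset of $\cQ$.

\paragraph{Realizing $h$ with edges.}
Let $a\ne b$. At the configuration~\eqref{eq:table}, an edge of unit conductance between the outer nodes $(a,p)$ and $(b,p')$ has energy
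\[
2d-2\cos\tfrac{\pi p}3\cos\tfrac{\pi p'}3\,\langle Q_a,Q_b\rangle-2\sin\tfrac{\pi p}3\sin\tfrac{\pi p'}3\,\langle T_aQ_a,T_bQ_b\rangle .
\]
Replacing $p'$ by $p'+3$ reverses the signs of the last two terms. Taking $p\in\{0,1\}$ and $p'\in\{p,p+3\}$, we see that nonnegative conductances realize every linear combination of $\langle Q_a,Q_b\rangle$ and $\langle T_aQ_a,T_bQ_b\rangle$, up to an additive constant. Expanding the squares shows that $h$ is a constant plus a sum of such combinations. Hence there are a Laplacian $L'$ with nonnegative conductances and a constant $C$ such that the continuous function
\[
G(V)=\langle U_{0,0}(V),L'U_{0,0}(V)\rangle-C
\]
satisfies $G(V(Q))=h(Q)$ for all $Q\in\cQ$.

\paragraph{The well.}
Let $F^\star$ be the value of $F$ on $\cN$. By Proposition~\ref{prop:hex} and compactness, $V(\mathcal Z)$ has a compact neighborhood $K\subset\cV$ on which $F\ge F^\star$, with equality only on $\cN$. At each point of $\partial K$, either $F>F^\star$ or $G>0$. So there is an $\eta>0$ with $\max\{F-F^\star,G\}\ge\eta$ on $\partial K$.

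Let $F^\tau$ be the function~\eqref{eq:F} for the Laplacian $L+\tau L'$. By Proposition~\ref{prop:scaling},
\[
F^\tau=F+\tau(C+G)+O(\tau^2)\qquad\text{uniformly on }K .
\]
For small $\tau>0$, this is at least $F^\star+\tau C+\tau\eta/2$ on $\partial K$, while it equals $F^\star+\tau C+O(\tau^2)$ on $V(\mathcal Z)$. Thus $K$ is a well for the network with Laplacian $L+\tau L'$.

Every data matrix with $n=2d$ rows has rank at most $2d\le r$. The last assertion of the theorem therefore follows from Proposition~\ref{prop:well}. \qed

\begin{thebibliography}{99}

\bibitem{absil}
P.-A. Absil, R.~Mahony, and B.~Andrews.
\newblock Convergence of the iterates of descent methods for analytic cost functions.
\newblock {\em SIAM Journal on Optimization}, 16(2), 2005.

\bibitem{burer}
S.~Burer and R.~D.~C. Monteiro.
\newblock Local minima and convergence in low-rank semidefinite programming.
\newblock {\em Mathematical Programming}, 103(3), 2005.

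\bibitem{josz}
C.~Josz and X.~Li.
\newblock Certifying the absence of spurious local minima at infinity.
\newblock arXiv:2303.03536, 2023.

\bibitem{journee}
M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre.
\newblock Low-rank optimization on the cone of positive semidefinite matrices.
\newblock {\em SIAM Journal on Optimization}, 20(5), 2010.

\bibitem{koren}
Y.~Koren, R.~Bell, and C.~Volinsky.
\newblock Matrix factorization techniques for recommender systems.
\newblock {\em Computer}, 42(8), 2009.

\bibitem{li2019}
Q.~Li, Z.~Zhu, and G.~Tang.
\newblock The non-convex geometry of low-rank matrix optimization.
\newblock {\em Information and Inference}, 8(1), 2019.

\bibitem{li2020}
S.~Li, Q.~Li, Z.~Zhu, G.~Tang, and M.~B. Wakin.
\newblock The global geometry of centralized and distributed low-rank matrix recovery without regularization.
\newblock arXiv:2003.10981, 2020.

\bibitem{markdahl}
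J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves.
\newblock Almost global consensus on the $n$-sphere.
\newblock {\em IEEE Transactions on Automatic Control}, 63(6), 2018.

\bibitem{mcrae2025}
A.~D. McRae.
\newblock Benign landscapes for synchronization on spheres via normalized Laplacian matrices.
\newblock arXiv:2503.18801, 2025.

\bibitem{mcrae}
A.~D. McRae and N.~Boumal.
\newblock Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs.
\newblock arXiv:2307.02941, 2023.

\bibitem{nedic}
A.~Nedi\'c and A.~Ozdaglar.
\newblock Distributed subgradient methods for multi-agent optimization.
\newblock {\em IEEE Transactions on Automatic Control}, 54(1), 2009.

\bibitem{ocarroll}
L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan.
\newblock The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound.
\newblock arXiv:2211.12389, 2022.

\bibitem{venturi}
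L.~Venturi, A.~S. Bandeira, and J.~Bruna.
\newblock Spurious valleys in one-hidden-layer neural network optimization landscapes.
\newblock {\em Journal of Machine Learning Research}, 20, 2019.

\bibitem{waldspurger}
I.~Waldspurger and A.~Waters.
\newblock Rank optimality for the Burer--Monteiro factorization.
\newblock arXiv:1812.03046, 2018.

\bibitem{wiley}
D.~A. Wiley, S.~H. Strogatz, and M.~Girvan.
\newblock The size of the sync basin.
\newblock {\em Chaos}, 16, 2006.

\bibitem{zhu2018}
Z.~Zhu, Q.~Li, X.~Yang, G.~Tang, and M.~B. Wakin.
\newblock Global optimality in distributed low-rank matrix factorization.
\newblock arXiv:1811.03129, 2018.

\bibitem{zhu2019}
Z.~Zhu, Q.~Li, X.~Yang, G.~Tang, and M.~B. Wakin.
\newblock Distributed low-rank matrix factorization with exact consensus.
\newblock In {\em Advances in Neural Information Processing Systems}, 2019.

\end{thebibliography}

\end{document}
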